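# Optimal Position Bias in Deep Causal Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal Transformers tend to favor the two ends of their context. Recent theory explains this through attention rollout: depth moves influence toward the first tokens, while residual connections and relative positional encodings keep it near the last ones. These analyses concern given architectures, and leave open whether some design makes the two effects cancel. We show that no distance-decaying encoding shared across layers achieves this, and we determine the smallest possible bias. On contexts of length up to $n$, with residual connections and bounded content scores, it is $\exp(\Theta(\sqrt{\log n}))$. The lower bound holds for every depth, number of heads, choice of weights and input, and an explicit logarithmic encoding attains it. We also determine how the optimum depends on the depth of attention-only networks and on the number of distinct encodings. Finally, we prove that scores of range $\Theta(\log\log n)$ are necessary and sufficient to remove the bias.

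## 1 Introduction

Causal Transformers are the standard architecture for language modeling, and are applied to increasingly long contexts. They do not use these contexts evenly. Information in the middle of a prompt is retrieved less reliably than information at its ends [1], and the first tokens attract a large share of attention [2]. The usual theoretical tool for studying this *position bias* is attention rollout [3], which multiplies the attention matrices of successive layers. It has been used to show that deep attention-only networks collapse onto the first token [4, 5], and that residual connections produce U-shaped influence profiles [6, 7].

Two effects compete in these analyses. Repeated causal averaging moves influence toward the beginning of the context, which creates *primacy*. Residual connections and distance penalties hold it near the query, which creates *recency*. Wu et al. [5] identified such a trade-off for specific encodings. It raises a design question: can an encoding, together with a suitable depth and suitable weights, balance the two effects at every context length? If not, how much bias must remain?

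In this work, we answer both questions for distance-decaying encodings. Our contributions are the following:

1. We show that avoiding recency forces attention to cover every distance scale, and that attention at many scales compounds into primacy. (Section 3)
2. We prove that, with $L\ge2$ attention-only layers sharing one encoding, the logarithm of the optimal bias is $\Theta(L\log(1+\sqrt{\log n}/L))$. We also construct scores of range $\log\log n+O(1)$ that remove the bias exactly. (Section 4)
3. We prove that residual networks with $J$ distinct encodings have optimal bias $\exp(\Theta(\sqrt{\log n/J}))$, for $J$ up to nearly $\log n$. This covers networks that interleave local and global layers. (Section 5)

## 2 Background

**Problem setting.** Positions are $1,\dots,n$ with $n\ge3$, and logarithms are natural. A *kernel* is a nonincreasing function $a:\{0,1,\dots\}\to[0,\infty)$ with $a(0)>0$. It adds $\log a(k)$ to the attention logit at lag $k$. An *encoding* is a finite list of kernels, one per head. If layer $l$ uses the encoding $(a_1,\dots,a_H)$, its attention matrix is lower triangular, with

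$$
A_l(i,j)=\frac1H\sum_{h=1}^H\frac{a_h(i-j)\,e^{\xi_{l,h}(i,j)}}{\sum_{j'\le i}a_h(i-j')\,e^{\xi_{l,h}(i,j')}},\qquad j\le i .
$$

The *scores* $\xi_{l,h}(i,j)$ may depend arbitrarily on the layer, head, positions, weights and input. We only assume that they have *range* at most $\beta$, meaning $|\xi_{l,h}(i,j)-\xi_{l,h}(i,j')|\le\beta$.

Kernels include plain causal attention, sliding windows, ALiBi [8] and KERPLE [9]. Every bounded contribution to the logits can be placed in the scores. This applies to bucketed biases [10], and to products of bounded queries and keys, with or without rotary encodings [11].

**Attention rollout.** Following [3, 6], layer $l$ has a mixing weight $\lambda_l\in[0,1]$, and

$$
P_l=(1-\lambda_l)I+\lambda_lA_l,\qquad R=P_L\cdots P_1,\qquad \Lambda=\sum_{l=1}^L\lambda_l .
$$

The entry $R_{ij}$ is the influence of token $j$ on the output for a context of length $i$. The case $\lambda_l\equiv1$ is the *attention-only* model of [5].

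**Position bias.** An unbiased network has $R_{ij}=1/i$ for all $j\le i$. We measure deviations by

$$
\kappa=\max_{i\le n}\frac{\max_{j\le i}R_{ij}}{\min_{j\le i}R_{ij}},
\qquad
B_w=\max_{w\le m\le i\le n}\ \frac im\,\max\Big\{\underbrace{\sum_{j\le m}R_{ij}}_{\text{primacy}},\ \underbrace{\sum_{j>i-m}R_{ij}}_{\text{recency}}\Big\},
$$

where $1\le w\le n$ is an integer. Thus $B_w$ is the largest factor by which an initial or final block of at least $w$ tokens exceeds its fair share. Since the rows of $R$ sum to one, $1\le B_w\le\kappa$. We prove lower bounds for $B_w$ and upper bounds for $\kappa$.

## 3 Influence propagation in causal Transformers

### 3.1 The backward walk

As in [4, 12], we read triangular stochastic matrices as Markov chains. Row $i$ of $R$ is the final law of a walk that starts at $i$ and takes one step with each of $P_L,\dots,P_1$. Its position never increases.

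Put $\gamma=e^{2\beta}$. For a layer $l$ with encoding $(a_h)$, define

$$
\mu_l(i,k)=\frac{e^\beta}{H}\sum_h\frac{a_h(k)}{\sum_{k'=0}^{i-1}a_h(k')}\quad(1\le k<i),
\qquad b_l(x)=\mu_l(x,x-1)\quad(x\ge2).
$$

Both functions are nonincreasing in each argument, and they depend on $l$ only through its encoding. Scores change each attention weight by a factor in $[e^{-\beta},e^\beta]$. Hence, for $1\le k<i$,

$$
\frac{\lambda_l\,b_l(i)}{\gamma}\le\frac{\lambda_l\,\mu_l(i,k)}{\gamma}\le P_l(i,i-k)\le\lambda_l\,\mu_l(i,k)\le\lambda_l\,b_l(k+1).\tag{1}
$$

In particular, a layer that attends to lag $k$ anywhere must also attend to the first token from position $k+1$.

### 3.2 Recency and primacy across scales

Fix $w$ and $\rho\in(0,1/2]$, and write $B=B_w$ and $Y=\log(n/w)$. Choose an integer

$$
G\ge(26\gamma B^2/\rho)^2,\qquad\text{and put}\qquad Q=\log(2G).
$$

For an integer $S\le Y/Q$, we consider the *scales* $s=1,\dots,S$. Scale $s$ consists of the integers in $N_s$, and $I_s$ is its upper part:

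$$
N_s=\big(w(2G)^{s-1},\,w(2G)^s\big],\qquad I_s=\big(2w(2G)^{s-1},\,w(2G)^s\big].
$$

The weight that a layer $l$, or a set $T$ of layers, places on scale $s$ is

$$
p_{l,s}=\lambda_l\min\Big\{1,\sum_{x\in I_s}b_l(x)\Big\},\qquad p(T,s)=\sum_{l\in T}p_{l,s}.
$$

**Lemma 3.1 (Recency).** *If $p_{l,s}\le1-\rho$ for every $l$, then $\sum_lp_{l,s}\ge\rho Q/4$.*

**Lemma 3.2 (Primacy).** *Let $T_1,\dots,T_r$ be disjoint intervals of layers, in the order in which the walk meets them. Let $\mathcal S_1,\dots,\mathcal S_r$ be disjoint intervals of $\{1,\dots,S\}$, in decreasing order. Then*

$$
B\,(1+SQ)\ \ge\ \prod_{t=1}^r\Big(1+\frac1{4\gamma}\sum_{s\in\mathcal S_t}\min\{1,p(T_t,s)\}\Big).
$$

The proofs are in Appendix A.1. The first lemma requires weight on every scale. The second shows that whenever the walk can use a larger scale and later a smaller one, their effects on the first tokens multiply.

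## 4 Position bias with a shared encoding

We begin with networks whose layers all use the same encoding. Every scale is then available throughout the network, and Lemma 3.2 applies with many factors.

**Theorem 4.1.** *There is a universal $c>0$ such that every network with a shared encoding and $\Lambda\ge2$ satisfies, for every $w$,*

$$
\log B_w\ \ge\ c\,\Lambda\log\Big(1+\frac{e^{-\beta}\sqrt{\log(n/w)}}{\Lambda}\Big)-\beta-3 .
$$

The proof is in Appendix A.2. Some condition on $\Lambda$ is needed, since a single layer of uniform attention without a residual connection is unbiased.

**An optimal encoding.** For $\alpha\in(0,1]$, consider the kernel

$$
a_\alpha(k)=\frac{\Gamma(k+\alpha)}{\Gamma(\alpha)\,k!}\sim\frac{k^{\alpha-1}}{\Gamma(\alpha)} .
$$

It is nonincreasing, and it penalizes lag $k$ by approximately $(1-\alpha)\log k$.

**Proposition 4.2.** *Use one head, the kernel $a_\alpha$ and zero scores in every layer.*

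*(a) If $\lambda_l\equiv1$ and $\alpha=1/L$, then $\log\kappa=O\big(L\log(1+\sqrt{\log n}/L)\big)$.*

*(b) For any mixing weights with $\Lambda\ge16(\log n)^{3/2}$, the choice $\alpha=1/(\Lambda-2\sqrt\Lambda)$ gives $\log\kappa=O(\sqrt{\log n})$.*

The constants are universal, and the proof is in Appendix A.3. For fixed $\beta$ and large $n$, part (a) matches Theorem 4.1 uniformly over all $L\ge2$. Thus **the optimal bias is polylogarithmic at constant depth, and saturates at $\exp(\Theta(\sqrt{\log n}))$ from depth $\sqrt{\log n}$ onward**.

For comparison, fix $\beta$ and an encoding whose kernels have finite, nonzero mean lag, such as ALiBi or a sliding window. Until the walk reaches position 1, its expected jump at layer $l$ is $\Theta(\lambda_l)$. A walk from $n$ therefore ends in the last $O(\Lambda+1)$ positions with probability at least $1/2$. A walk starting below a small multiple of $\Lambda$ ends at position 1 with probability at least $1/2$. Such encodings have $B_1=\Omega(\sqrt n)$ at every depth.

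**Removing the bias with larger scores.** Theorem 4.1 weakens as $\beta$ grows, and this is unavoidable.

**Proposition 4.3.** *Let $\lambda_l\equiv\lambda\in(0,1]$ and $L\ge2\log n/\lambda$. With one head and the kernel $a_{1/L}$, there are scores of range at most $\log\log n+\log(17/\lambda)$ for which $\kappa=1$. They depend only on positions and are the same in every layer.*

The proof is in Appendix A.3. Causal masking, depth and residual connections alone therefore do not force any bias.

## 5 Position bias with several encodings

We now allow each layer to use any of $J$ encodings, in any order. We require a residual connection in every layer, and make no assumption on the depth.

**Theorem 5.1.** *For each $\rho\in(0,1/2]$ there are $c_\rho,C_\rho>0$ with the following property. Every network with at most $J$ encodings and with $\lambda_l\le1-\rho$ for all $l$ satisfies, for every $w$,*

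$$
\log B_w\ \ge\ c_\rho\,\underbrace{e^{-\beta}}_{\text{scores}}\ \underbrace{\sqrt{\frac{\log(n/w)}J}}_{\text{encodings}}\ -\beta-\log J-C_\rho .
$$

**Proposition 5.2.** *Let $1\le J\le\log n$ and $\lambda_l\equiv\lambda\in(0,1]$. There is a network with $J$ single-head encodings and zero scores for which $\log\kappa=O(\sqrt{\log n/J})$, with a universal constant.*

The proofs are in Appendices A.2 and A.4. The construction assigns long lags to the layers near the input and short lags to those near the output. The walk then meets the scales in increasing order, which limits the compounding of Lemma 3.2. Combining Theorem 5.1 with Propositions 4.3 and 5.2 gives the following.

**Corollary 5.3.** *Fix $\lambda\in(0,1)$, let $\lambda_l\equiv\lambda$, and optimize over depth, heads, encodings and scores. For sufficiently large $n$:*

1. *For fixed $\beta$, the infima of $\kappa$ and of $B_1$ are both $\exp(\Theta(\sqrt{\log n/J}))$, uniformly for $J\le c\log n/(\log\log n)^2$. The constants depend only on $\beta$ and $\lambda$.*
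2. *For fixed $\beta$, bounded bias requires $\Omega(\log n/(\log\log n)^2)$ encodings, and $\lfloor\log n\rfloor$ suffice.*
3. *With one encoding, bounded bias requires $\beta\ge(\frac12-o(1))\log\log n$, and $\beta=\log\log n+O(1)$ suffices for $\kappa=1$.*

The obstruction also affects a constant fraction of the total influence. Fix $\beta,J,\rho$ and take $w=\lfloor n/D\rfloor$, where $n\ge D$ and the constant $D$ is large enough that Theorem 5.1 gives $B_w\ge2$. Some context of length at least $w$ then has a block whose influence exceeds its fair share by $w/n\ge1/(2D)$. Hence **the influence profiles of long contexts cannot all approach the uniform distribution, even in total variation**.

## 6 Related work

Barbero et al. [4] bound the sensitivity of causal Transformers by sums over attention paths, and show that these favor early tokens. Wu et al. [5] prove collapse onto the first token as depth grows, and study its competition with decay masks and rotary encodings. Marisca et al. [12] find the infinite-depth limit of row-normalized causal convolutions through an absorbing Markov chain. Closest to our setting, Herasimchyk et al. [6] develop rollout with layerwise residual mixing and compare it with measured influence. Chowdhury [7] computes the profile of uniform causal attention from powers of the averaging matrix. Huan and Yuan [13] study the phenomenon through adjoint sensitivities. To our knowledge, no earlier work gives a lower bound that grows with context length and holds over all decaying encodings and depths, or a design that matches it.

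Our constructions use known ingredients. The matrices in Appendix A.3 are the classical Cesàro, Hölder and Hausdorff means [14]. Logarithmic attention penalties were proposed for length extrapolation [9], and spreading attention evenly over scales is advocated in [15]. The unnormalized kernel $a_{1/2}$ gives the square root of the prefix-sum matrix used in private counting [16]. Assigning different scales to different layers is familiar from dilated convolutions [17]. Appendix A.4 uses the compound Poisson representation of the geometric law [18].

## 7 Conclusions

We have determined, up to constants in the exponent, the smallest position bias that decaying relative encodings allow. With a shared encoding and bounded scores, primacy and recency cannot cancel, although a logarithmic penalty makes the remaining bias subpolynomial. Slowly growing scores remove it, and logarithmically many suitably ordered encodings reduce it to a constant.

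**Limitations and future work.** Our results concern rollout, which omits value matrices and feedforward blocks, and we make no claim about task accuracy. The lower bounds are asymptotic, have unoptimized constants, and refer to the worst context length up to $n$. Proposition 5.2 does not quantify the depth it needs. Encodings with unbounded oscillations, and the exact constant in front of $\sqrt{\log n}$, remain to be studied.

## Appendix A: Proofs

We first prove the two lemmas and the lower bounds, and then analyze the constructions. Inequalities between matrices or vectors are entrywise.

### A.1 Recency and primacy

**Proof of Lemma 3.1.** Write $I_s=(K,KG]$. Call a jump *short* if its lag satisfies $1\le k<K$, and *long* if $k\ge K$. Put

$$
i_0=\lceil2B\rceil K\le3BK,\qquad D=\sum_l\lambda_l\sum_{k=1}^{K-1}k\,\mu_l(i_0,k).
$$

We first bound $D$. A walk from $i_0$ ends in $[1,K]$ with probability at most $BK/i_0\le1/2$. Before each step it therefore lies in $(K,i_0]$ with probability at least $1/2$. From there, by (1) and monotonicity, it takes a short jump of lag $k$ with probability at least $\lambda_l\mu_l(i_0,k)/\gamma$. Its total displacement is at most $i_0$, so $D\le2\gamma i_0$.

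Now start the walk at $i=KG$, and put $m=\lceil4\gamma i_0/\rho\rceil\le13\gamma BK/\rho$. Then $m\ge w$ and $i-m\ge i_0$. From any position at most $i$, a long jump at layer $l$ has probability at most $p_{l,s}$. This follows from (1) and from the fact that the off-diagonal mass of each row of $P_l$ is at most $\lambda_l$.

Define a modified walk by deleting the long jumps from each transition matrix and renormalizing each row. The original probability of any path without long jumps is at least $\prod_l(1-p_{l,s})$ times its modified probability.

While the modified walk is in $(i-m,i]$, it jumps by $k$ with probability at most $\lambda_l\mu_l(i_0,k)/\rho$. Its expected displacement, stopped on leaving this interval, is at most $D/\rho\le m/2$. By Markov's inequality it stays in the interval with probability at least $1/2$. The recency part of the definition of $B$ now gives

$$
\prod_l(1-p_{l,s})\le\frac{2Bm}{i}\le\frac{26\gamma B^2}{\rho G}\le G^{-1/2}\le e^{-Q/4}.
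$$

The claim follows because $1-p\ge e^{-p/\rho}$ for $0\le p\le1-\rho$. ∎

**Proof of Lemma 3.2.** Start one walk at each position up to $n'=w(2G)^S\le n$. Let $F(v)$ be the expected number of walks currently in $[1,v]$. Initially $F(v)=v$ for $v\le n'$, and no layer decreases $F$.

Fix $t$ and write $\bigcup_{s\in\mathcal S_t}N_s=(K,K']$. Suppose that, just before the layers of $T_t$, we have $F(v)\ge dv$ for all integers $v\le K'$. The function

$$
g(x)=\frac1\gamma\sum_{l\in T_t}\lambda_lb_l(x)
$$

is nonincreasing.

Fix an integer $1\le v\le K$, and consider a walk that enters $T_t$ at position $x>v$. As long as it remains above $v$, (1) shows that layer $l$ moves it into $[1,v]$ with probability at least $v\lambda_lb_l(x)/\gamma$. It therefore lies in $[1,v]$ after $T_t$ with probability at least

$$
\varphi(x)=1-e^{-vg(x)}\ \ge\ \frac v2\min\{g(x),1/x\}.
$$

Extend $\varphi$ by 1 on $[1,v]$. It is nonincreasing, so summation by parts bounds the new value of $F(v)$ from below by

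$$
d\sum_{x\le K'}\varphi(x)\ \ge\ dv\Big(1+\frac12\sum_{K<x\le K'}\min\{g(x),1/x\}\Big).\tag{2}
$$

Next, for every scale $s$,

$$
\sum_{x\in N_s}\min\{g(x),1/x\}\ \ge\ \min\Big\{\sum_{x\in I_s}g(x),\frac12\Big\}\ \ge\ \frac{\min\{1,p(T_t,s)\}}{2\gamma}.\tag{3}
$$

The first inequality is immediate if $g(x)\le1/x$ throughout $I_s$. Otherwise, take $x\in I_s$ with $g(x)>1/x$. The interval $(x/2,x]$ lies in $N_s$ and contains at least $x/2$ integers, each contributing at least $1/x$.

By (2) and (3), the bound $F(v)\ge dv$ holds after $T_t$ for all $v\le K$, with $d$ multiplied by the $t$-th factor in the lemma. The scales in $\mathcal S_{t+1}$ lie in $(w,K]$, so we can iterate, starting from $d=1$. Finally, after all layers,

$$
F(w)=\sum_{i\le n'}\sum_{j\le w}R_{ij}\le w+Bw\sum_{w<i\le n'}\frac1i\le Bw(1+SQ).\qquad∎
$$

### A.2 Lower bounds

**Proof of Theorem 4.1.** Take $\rho=1/2$ and $G=\lceil(52\gamma B^2)^2\rceil$, so that

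$$
8\le Q\le4\log B+4\beta+9 .
$$

Put $z=\sqrt{Y/\gamma}$. It suffices to show $\Lambda\log(1+z/\Lambda)=O(Q)$. The left side is at most $z$, so we may assume $Q\le z$.

Since the encoding is shared, $p_{l,s}=\lambda_lq_s$ for some $q_s\in[0,1]$. Either $q_s>1/2$, or Lemma 3.1 gives $\Lambda q_s\ge Q/8$. Let

$$
r=\lfloor\min\{1+\Lambda/2,\ Q\}\rfloor .
$$

Then $2\le r\le\min\{\Lambda,Q\}$, and $\Lambda q_s\ge r/8$ in both cases.

Split the layers into $r$ intervals, each of total mixing weight at least $\delta=\Lambda/(2r)$. To do so, close each of the first $r-1$ intervals as soon as its weight reaches $\delta$. The remaining weight is at least $\Lambda-(r-1)(\delta+1)\ge\delta$, because $r-1\le\Lambda/2$. Thus $p(T_t,s)\ge1/16$ for all $t$ and $s$.

Since $Y\ge z^2\ge Qr$, the integer $h=\lfloor Y/(Qr)\rfloor$ is at least $Y/(2Qr)$. Apply Lemma 3.2 with $S=hr$ and $r$ groups of $h$ scales:

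$$
2BY\ge\Big(\frac h{64\gamma}\Big)^r\ge\Big(\frac{z^2}{128\,Qr}\Big)^r\ge e^{-6Q}(z/r)^{2r}.
$$

The last step uses $(Q/r)^r\le e^Q$ and $128^r\le e^{5Q}$. On the other hand,

$$
2BY=2B\gamma r^2(z/r)^2\le e^{2Q}(z/r)^2 .
$$

As $z\ge r$ and $2r-2\ge r$, we obtain $r\log(z/r)\le8Q$, and hence $r\log(1+z/r)\le9Q$.

If $r=\lfloor1+\Lambda/2\rfloor$, then $\Lambda/2\le r\le\Lambda$, so $\Lambda\log(1+z/\Lambda)\le18Q$. Otherwise $r=\lfloor Q\rfloor\ge Q/2$, so $z\le e^{16}Q$. ∎

**Proof of Theorem 5.1.** Take $G=\lceil(26\gamma B^2/\rho)^2Je^{16/\rho}\rceil$. Then

$$
Q\ge16/\rho,\qquad B\gamma J\le e^Q,\qquad Q\le4\log B+4\beta+\log J+O_\rho(1).
$$

It suffices to show $Y=O_\rho(\gamma JQ^2)$.

*Partitioning the layers.* Let $\Lambda_\tau$ be the total mixing weight of the layers with encoding $\tau$. For each $\tau$ with $\Lambda_\tau>0$, follow the running sum of these weights along the walk. Mark a layer whenever this sum reaches or passes a new positive multiple of $\Lambda_\tau/Q$. At most $JQ$ layers are marked in total.

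The marked singletons and the stretches between them partition the layers into intervals $T_1,\dots,T_r$, with $r\le3JQ$. An unmarked interval carries at most a fraction $1/Q$ of every $\Lambda_\tau$.

For each scale $s$, Lemma 3.1 gives $p_s:=\sum_lp_{l,s}\ge\rho Q/4$. Recall that $p_{l,s}$ is $\lambda_l$ times a number depending only on $s$ and the encoding. Hence an unmarked interval has $p(T_t,s)\le p_s/Q$, while a marked singleton has $p(T_t,s)\le1$. The numbers $m_{t,s}=p(T_t,s)\,\rho Q/(4p_s)$ therefore satisfy

$$
m_{t,s}\le\min\{1,p(T_t,s)\},\qquad\sum_tm_{t,s}=\rho Q/4 .
$$

*Choosing a diagonal.* Put $h=\lceil4\gamma e^{49/\rho}\rceil$ and $x=h/(4\gamma)$. Suppose, for a contradiction, that $S=hr$ is at most $Y/Q$. Divide the scales into $r$ consecutive groups of size $h$, numbered in decreasing order of scale. Let $M_{t,u}\in[0,h]$ be the sum of $m_{t,s}$ over group $u$.

The entries of $M$ sum to $\rho Qhr/4$. One of its $2r-1$ diagonals $u-t=\text{const}$ thus has sum at least $\rho Qh/8$. By concavity, $1+y/(4\gamma)\ge(1+x)^{y/h}$ for $y\in[0,h]$. Applying Lemma 3.2 along this diagonal gives

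$$
B(1+hrQ)\ge(1+x)^{\rho Q/8}\ge x^{1+\rho Q/16}.
$$

The left side is at most $24B\gamma JQ^2x\le e^{3Q}x$. Hence $x\le e^{48/\rho}$, which contradicts the choice of $h$. We conclude that $Y<hrQ\le15e^{49/\rho}\gamma JQ^2$. ∎

### A.3 The logarithmic encoding

From now on, $Y=\log n\ge1$. For a finite measure $\nu$ on $(0,1]$, define the lower triangular Hausdorff matrix

$$
\mathcal H[\nu]_{ij}=\int\binom{i-1}{j-1}t^{j-1}(1-t)^{i-j}\,d\nu(t),\qquad j\le i .
$$

It describes keeping each of $i-1$ objects with probability $t$. Two such thinnings multiply their parameters. Hence $\mathcal H[\nu]\mathcal H[\nu']$ is the Hausdorff matrix of the multiplicative convolution of $\nu$ and $\nu'$, and all these matrices commute. Set $\mathbf C^0=I$ and, for $\theta>0$ and $\alpha\in(0,1]$,

$$
\mathbf C^\theta=\mathcal H\Big[\frac{(\log(1/t))^{\theta-1}}{\Gamma(\theta)}\,dt\Big],\qquad
\mathbf N_\alpha=\mathcal H\big[\alpha(1-t)^{\alpha-1}dt\big].
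$$

Both are stochastic. Additivity of Gamma variables gives $\mathbf C^\theta\mathbf C^{\theta'}=\mathbf C^{\theta+\theta'}$. The matrix $\mathbf C=\mathbf C^1$ has entries $1/i$ for $j\le i$. The diagonal entries of $\mathbf C^\theta$ are $i^{-\theta}$, so $\mathbf C^\theta\ge n^{-\theta}I$. A Beta integral gives

$$
(\mathbf N_\alpha)_{ij}=\frac{\Gamma(1+\alpha)\Gamma(i)}{\Gamma(i+\alpha)}\,a_\alpha(i-j),
$$

so $\mathbf N_\alpha$ is the attention matrix of the kernel $a_\alpha$ with zero scores.

With $u=\log(1/t)$, we have $1/u\le1/(1-t)\le1+1/u$, and hence $u^{\alpha-1}\le(1-t)^{\alpha-1}\le u^{\alpha-1}+1$. Since $e^{-\alpha}\le\Gamma(1+\alpha)\le1$, it follows that

$$
e^{-\alpha}\mathbf C^\alpha\le\mathbf N_\alpha\le\mathbf C^\alpha+\alpha\mathbf C .\tag{4}
$$

**Lemma A.1.** *Let $m\ge0$ be an integer, $\theta=\alpha m$ and $\sigma\in(0,1/2]$. For $j\le i$,*

$$
i\,(\mathbf N_\alpha^m)_{ij}\le\max\{n^{1-\theta},\sigma^{1-\theta}\}\,(1+\alpha/\sigma)^m\,e^{4\sigma Y}.
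$$

*If $\theta\ge1$, then also $i\,(\mathbf N_\alpha^m)_{ij}\ge e^{-\theta}n^{1-\theta}$.*

*Proof.* The lower bound follows from (4) and $\mathbf C^\theta=\mathbf C^{\theta-1}\mathbf C\ge n^{1-\theta}\mathbf C$.

For the upper bound, let $\mathcal M(\nu)=\int v^{\sigma-1}d\nu(v)$. The measure of $\mathbf C\,\mathcal H[\nu]$ has density $\int_{v\ge t}v^{-1}d\nu(v)\le\mathcal M(\nu)\,t^{-\sigma}$. Another Beta integral gives

$$
i\,(\mathbf C\,\mathcal H[\nu])_{ij}\le\mathcal M(\nu)\prod_{k=j}^i\frac k{k-\sigma}\le\mathcal M(\nu)\,e^{4\sigma Y}.\tag{5}
$$

The functional $\mathcal M$ is additive, is multiplicative under convolution, and equals $\sigma^{-\eta}$ on the measure of $\mathbf C^\eta$. By (4),

$$
\mathbf N_\alpha^m\le\mathbf C^\theta(I+\alpha\mathbf C^{1-\alpha})^m,
$$

and the last factor has $\mathcal M\le(1+\alpha/\sigma)^m$. If $\theta\ge1$, write $\mathbf C^\theta=\mathbf C\,\mathbf C^{\theta-1}$. If $\theta<1$, use $\mathbf C^\theta\le n^{1-\theta}\mathbf C$. In both cases (5) gives the claim. ∎

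**Proof of Proposition 4.2.** (a) Here $R=\mathbf N_\alpha^L$ and $\theta=1$. Lemma A.1 gives

$$
\log\kappa\le1+L\log\Big(1+\frac1{L\sigma}\Big)+4\sigma Y .
$$

Choose $\sigma=\min\{L,\sqrt Y\}/(2Y)$. The right side is at most $1+4\sqrt Y$ if $L\ge\sqrt Y$, and equals $1+L\log(1+2Y/L^2)+2L$ otherwise. In both cases it is $O(L\log(1+\sqrt Y/L))$.

(b) Here $R=\mathbb E\,\mathbf N_\alpha^m$, where $m$ is a sum of independent Bernoulli variables with means $\lambda_l$. Since $\Lambda\ge16$, we have $\alpha\le2/\Lambda$.

By Chebyshev's inequality, $|m-\Lambda|\le2\sqrt\Lambda$ with probability at least $3/4$. On this event $1\le\theta\le1+8/\sqrt\Lambda\le3$. Lemma A.1 gives

$$
iR_{ij}\ge\tfrac34e^{-3-8Y/\sqrt\Lambda}=e^{-O(\sqrt Y)} .
$$

For the upper bound take $\sigma=1/(2\sqrt Y)\ge1/n$. Lemma A.1 gives $iR_{ij}\le e^{4\sqrt Y}\,\mathbb E\,e^{3Y|\theta-1|}$. We have $|\theta-1|\le2|m-\Lambda|/\Lambda+4/\sqrt\Lambda$. Moreover, for $|u|\le1$,

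$$
\mathbb E\,e^{u(m-\Lambda)}\le e^{\Lambda(e^u-1-u)}\le e^{\Lambda u^2}.
$$

Taking $u=\pm6Y/\Lambda$, we obtain

$$
iR_{ij}\le2\exp\Big(4\sqrt Y+\frac{36Y^2}\Lambda+\frac{12Y}{\sqrt\Lambda}\Big)=e^{O(\sqrt Y)}.\qquad∎
$$

**Proof of Proposition 4.3.** Let $\alpha=1/L$ and $A=(\mathbf C^\alpha-(1-\lambda)I)/\lambda$. The diagonal entries of $\mathbf C^\alpha$ are at least $1-\alpha Y\ge1-\lambda/2$. Hence $A$ is stochastic, and

$$
\tfrac\lambda2\,\mathbf C^\alpha\le\lambda A\le\mathbf C^\alpha .
$$

Using $A$ in every layer gives $R=(\mathbf C^\alpha)^L=\mathbf C$, so $\kappa=1$.

It remains to realize $A$ by scores of small range. Let $W\sim\mathrm{Beta}(j,i-j+1)$, so that $\mathbb E\log(1/W)=\sum_{k=j}^i1/k\le1+Y$. Jensen's inequality and $1/\Gamma(\alpha)\ge\alpha$ give

$$
i\,(\mathbf C^\alpha)_{ij}=\frac{\mathbb E\,(\log(1/W))^{\alpha-1}}{\Gamma(\alpha)}\ge\frac\alpha{1+Y}.
$$

Together with (4), this yields $e^{-1}\mathbf C^\alpha\le\mathbf N_\alpha\le(2+Y)\mathbf C^\alpha$. The scores $\xi(i,j)=\log(A_{ij}/(\mathbf N_\alpha)_{ij})$ produce $A$, and their range is at most $\log(2e(2+Y)/\lambda)\le\log Y+\log(17/\lambda)$. ∎

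### A.4 Ordering the scales across layers

**Proof of Proposition 5.2.** Let $\Delta=Y/J\ge1$, and put $K_\tau=e^{\tau\Delta}$ and $q_\tau=1-1/K_\tau$ for $0\le\tau\le J$. For $\tau,k\ge1$, define

$$
\nu_\tau(k)=\frac{q_\tau^k-q_{\tau-1}^k}k=\int_{q_{\tau-1}}^{q_\tau}q^{k-1}dq .
$$

This function is nonincreasing in $k$, and

$$
\nu_\tau(k)\le\min\Big\{\frac{q_\tau^k}k,\frac1{K_{\tau-1}}\Big\},\qquad
\sum_{k\ge1}\nu_\tau(k)=\Delta,\qquad
\sum_{\tau'\le\tau}\nu_{\tau'}(k)=\frac{q_\tau^k}k .\tag{6}
$$

For an integer $m\ge1/\lambda$, let encoding $\tau$ have the kernel $a(0)=1$, $a(k)=\nu_\tau(k)/(\lambda m)$. Arrange the layers so that the walk meets $m$ layers of encoding 1, then $m$ layers of encoding 2, and so on.

A layer with encoding $\tau$ has matrix $I+\mathcal G_\tau/m+O(m^{-2})$. Here $\mathcal G_\tau$ generates the continuous-time walk that jumps from $y$ to $y-k$ at rate $\nu_\tau(k)$, for $1\le k<y$. As $m\to\infty$, the rollout converges to $R^\infty=e^{\mathcal G_1}\cdots e^{\mathcal G_J}$. It therefore suffices to prove

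$$
e^{-2}\le iR^\infty_{ij}\le e^{O(\sqrt\Delta)}\qquad(j\le i).
$$

Fix $i\ge2$, as the case $i=1$ is trivial, and restrict all matrices to positions at most $i$. We call the time interval $(\tau-1,\tau]$ *stage* $\tau$.

*The Toeplitz part.* Write $\mathcal G_\tau=\mathcal T_\tau+V_\tau$, where $V_\tau$ is diagonal with entries $V_\tau(y)=\sum_{k=y}^{i-1}\nu_\tau(k)\ge0$. Then $\mathcal T_\tau$ is Toeplitz. Let $f_t$ be the row vector obtained by evolving a unit mass at $i$ under the matrices $\mathcal T_\tau$ up to time $t$. Duhamel's formula gives

$$
R^\infty_{i,\cdot}=f_J+\int_0^Jf_tV_{\lceil t\rceil}\,U(t,J)\,dt,\tag{7}
$$

where $U(t,J)$ is the transition matrix of the continuous-time walk from time $t$ to time $J$.

For $0\le d<i$, the value $f_t(i-d)$ is the mass at $d$ of a compound Poisson law. Its intensities $\bar\nu_t(k)$, for $1\le k<i$, are the rates accumulated up to time $t$. By (6) and the identity $\exp(\sum_kq^kx^k/k)=1/(1-qx)$,

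$$
f_J(i-d)=q_J^d\exp\Big(-\sum_{k<i}\frac{q_J^k}k\Big)\in\Big[\frac1{e^2i},\frac ei\Big].
$$

Here we used $q_J^d\ge1/e$ and $1-k/n\le q_J^k\le1$. The integral in (7) is nonnegative, so the lower bound follows.

*The source term.* Let $t$ be in stage $\tau$ and write $q=q_\tau$, so that $k\bar\nu_t(k)\le q^k$. Evaluating the compound Poisson generating function at $q^{-1/2}$ gives

$$
\sum_{d<i}f_t(i-d)\,q^{-d/2}\le\frac{1-q}{1-\sqrt q}\le2 .
$$

Differentiating the generating function gives, for $1\le d<i$,

$$
d\,f_t(i-d)=\sum_{k=1}^dk\bar\nu_t(k)f_t(i-d+k)\le2q^{d/2}.
$$

Let $y=i-d$. By (6), $V_\tau(y)\le2dq^{i/2}/i$ when $y\ge i/2$. For all $y$ we have $V_\tau(y)\le\Delta$ and $V_\tau(y)\le d/K_{\tau-1}$. Treating $y\ge i/2$ and $y<i/2$ separately, we obtain

$$
\|f_tV_\tau\|_\infty\le\min\Big\{\frac{4\Delta}ie^{-i/(4K_\tau)},\ \frac2{K_{\tau-1}}\Big\}.\tag{8}
$$

*Growth within a stage.* We claim that any part of stage $\tau$ multiplies the largest entry of a nonnegative row vector by at most

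$$
\min\{e^{i/K_{\tau-1}},\ E\},\qquad E=e^{5\sqrt\Delta}.\tag{9}
$$

The first bound holds because the column sums of $\mathcal G_\tau$ are at most $i/K_{\tau-1}$. For the second, let $\sigma=\Delta^{-1/2}$ and

$$
\phi(y)=\big(\min\{\max\{y,K_{\tau-1}\},K_\tau\}\big)^{-\sigma}.
$$

Since $\phi$ is nonincreasing,

$$
(\phi\,\mathcal G_\tau)(y)\le\sum_{k\ge y}\nu_\tau(k)\phi(k)\le(3+1/\sigma)\,\phi(y).
$$

Indeed, by (6), the terms with $k\le K_{\tau-1}$ and those with $k>K_\tau$ each contribute at most $\phi(y)$ in total. Each remaining term is at most $k^{-1-\sigma}$, and these sum to at most $(1+1/\sigma)\phi(y)$. As $\max\phi/\min\phi\le e^{\sigma\Delta}$, the growth is at most $e^{3+2\sqrt\Delta}\le E$. This proves (9).

*Summing over stages.* Let $\tau_*$ be the first index with $K_{\tau_*}\ge i$. For $\tau>\tau_*$ we have $K_{\tau-1}\ge ie^{\tau-1-\tau_*}$. By (8) and (9), these stages have total growth at most $e^2$, and they contribute $O(1/i)$ to each entry of (7). Stage $\tau_*$ contributes $O(\Delta E/i)$.

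For stage $\tau_*-u$ with $u\ge1$, put $x_u=e^{(u-1)\Delta}$. Then $i/K_{\tau_*-u}\ge x_u$ and $E^{u-1}\le x_u^5$. Its contribution is at most

$$
\frac{4\Delta}i\,e^{-x_u/4}\,E^{u+1}e^2\le\frac{4e^2\Delta E^2}i\,x_u^5e^{-x_u/4}.
$$

Consecutive values of $x_u$ have ratio at least $e$, so $\sum_ux_u^5e^{-x_u/4}$ is bounded by a universal constant. Hence $iR^\infty_{ij}=O(\Delta E^2)=e^{O(\sqrt\Delta)}$. ∎
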